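# Robust model predictive control without a robust design: the logarithmic price of an unknown tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a model predictive control (MPC) scheme for nonlinear systems that uses no disturbance bound, auxiliary feedback, incremental Lyapunov function or tube. It is a nominal soft-constrained MPC in which the slack assigned to a constraint at a given time instant may never decrease. Consider $p$ constraints, a horizon $N$, and an initial plan that satisfies the constraints with chosen margins, and let the online problems be solved globally. We prove that the constraints hold for all time whenever some tube, defined as a way to repair plans after each disturbance, uses at most a fraction $1/K$ of the margins, where $K=\log_2(pN)+4$. This covers tubes based on incremental stabilizability and on disturbance feedback. The factor is optimal up to an additive constant: if $pN>4$ and $N\ge 2\log_2(pN)$, no deterministic controller that does not know the uncertainty achieves $\log_2(pN)-2$ for all systems. Controllers without memory lose a polynomial factor on some nonlinear systems. For linear systems with polytopic constraints on a finite time interval, memory can be dropped at the price of a factor $O(\log(pN)\log^2N)$.

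## I. Introduction

### Motivation

Nominal MPC with state constraints can fail under arbitrarily small disturbances [2]. Robust MPC prevents this by reserving a tube around the predicted trajectory. To obtain the tube, the user must bound the uncertainty, find a feedback that rejects it, and bound the resulting error. For nonlinear systems, these steps are often much harder than setting up the nominal MPC.

Köhler, Soloperto, Müller and Allgöwer [1] observed that the feedback and its incremental Lyapunov function only have to exist. Their scheme needs a contraction rate, one constant per constraint and a disturbance bound. They name the direct computation of these scalars as a subject of further research. Describing the tube by one scalar can also be conservative.

We therefore ask whether a controller of nominal size, knowing nothing about the uncertainty, can be as robust as the best tube of any shape. We determine the loss up to an additive constant.

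### Related work

Offline constraint tightening is developed in [3] for linear systems and optimized in [4]. Nonlinear versions use Lipschitz constants [5], incremental stabilizability [1] or contraction metrics [6]. Less conservative tubes are optimized online, using ellipsoids [7] or disturbance feedback [8]–[10]. The latter needs $O(N^2)$ feedback matrices. Min-max feedback MPC [11] optimizes over all policies. All these methods require an uncertainty description.

Results on inherent robustness [12], soft constraints [13], predictive barrier functions [14] and certainty-equivalent adaptive MPC [15] need little or no robust design. They treat sufficiently small disturbances, or bound the constraint violation with system-dependent constants. They do not compare the tolerated disturbance with that of the best tube.

Our analysis builds on online load balancing. Exponential potentials are used in [16]. The telescoping step in Part III of the proof of Theorem 1 is the standard one for greedy algorithms, see [17] and [18, Thm. 1.2]. The adversary in Theorem 3 adapts the halving argument of [19], where the ratio $\log_2m+O(1)$ is proved for restricted assignment to $m$ machines. MPC differs from that setting in three ways: predicted constraint values can fall as well as rise, they depend nonlinearly on earlier decisions, and new constraints enter forever.

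### Contribution

We propose a soft-constrained MPC with nondecreasing slacks and prove the following.

1. Assign a factor $K_j$ to constraint $j$ such that $\sum_j2^{-K_j}\le 1/(16N)$. Given an initial plan with margins and globally optimal solutions, the closed loop is safe for all time if a tube using a fraction $1/K_j$ of each margin exists (Theorem 1). No regularity of the dynamics is needed.
2. If $\sum_j2^{-K_j}\ge4/N$ and $N\ge2\max_jK_j+4$, no deterministic controller has this property for all systems (Theorem 3). The achievable factors are thus described, up to a constant, by Kraft's inequality from coding theory.
3. Without memory, a factor $\sqrt{p/2}$ can be unavoidable (Theorem 4). For linear systems with polytopic constraints on a finite interval, an ordinary exponential penalty loses only a polylogarithmic factor (Theorem 2).

Section II introduces the setup, and Section III contains the scheme and its analysis. Section IV treats special cases, Section V proves the lower bounds, and Section VI concludes.

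### Notation

We write $[s]_+=\max\{s,0\}$ and $\mathrm e=\exp(1)$. The Euclidean norm is $\|\cdot\|$. Absolute values, suprema, square roots, exponentials and inequalities of vectors are componentwise. The all-ones vector is $\mathbf 1$, and $\mathbf 1_v$ is the indicator vector of an index or index set $v$. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [20].

## II. Problem setup: plans, repairs and tubes

Section II-A describes the nominal data, which the controller knows. Section II-B defines tubes, which it does not know.

### A. Setup

Consider the system
$$x_{t+1}=f_t(x_t,u_t)+d_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb U\subseteq\mathbb R^m,\tag{1}$$
with measured state and given $x_0$. The mismatch $d_t$ may depend on time, state, input and their past. By the *plant* we mean (1) together with the mismatch sequences that can occur. The constraints are
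$$g_{j,t}(x_t,u_t)\le0,\qquad j=1,\dots,p,\quad t\ge0.\tag{2}$$
The user chooses margins $\varepsilon_{j,t}>0$, and we set
$$y_{j,t}:=1+g_{j,t}/\varepsilon_{j,t}.\tag{3}$$
Thus $y_{j,t}\le1$ is the constraint, and $y_{j,t}\le0$ is the constraint with its full margin.

A *plan* $\pi$ at time $t$ consists of states $x_{k|t}$ and inputs $u_{k|t}\in\mathbb U$ with
$$x_{0|t}=x_t,\qquad x_{k+1|t}=f_{t+k}(x_{k|t},u_{k|t})\quad(0\le k<N),\qquad x_{N|t}\in\mathcal X_f.$$
We write $y_{j,k}(\pi)=y_{j,t+k}(x_{k|t},u_{k|t})$ for $k<N$, and $y_{j,N}(\pi)=0$. The plan is *admissible* if all $y_{j,k}(\pi)\le1$. Its cost is $J_t(\pi)$.

A *finite task* is the special case $\mathcal X_f=\mathbb R^n$ and $y_{j,t}\equiv0$ for $t\ge N$. It corresponds to a shrinking horizon.

**Assumption 1.** There is a plan at $t=0$ with all $y_{j,k}\le0$. The costs are nonnegative, and a constant $\bar J>0$ is known such that $J_t(\pi)\le\bar J$ whenever all $y_{j,k}(\pi)\le2$.

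### B. Tubes

Recursive feasibility is usually proved by modifying the previous plan. The next two definitions record only how much this modification raises the constraint values.

**Definition 1.** Let $\pi$ be a plan at time $t-1$ whose first input is applied. A plan $\hat\pi$ at time $t$ is a *repair* of $\pi$ with *load* $a_{j,k}\ge0$ if
$$y_{j,k}(\hat\pi)\le[y_{j,k+1}(\pi)]_++a_{j,k},\qquad j=1,\dots,p,\quad 0\le k<N.\tag{4}$$

An *admissible run* consists of admissible plans $\pi_0,\dots,\pi_{T-1}$, whose first inputs are applied to the plant, and the resulting states $x_0,\dots,x_T$.

**Definition 2.** The plant has a *tube of size* $(R_1,\dots,R_p)$ if, for every admissible run, there are repairs $\hat\pi_t$ of $\pi_{t-1}$, $t=1,\dots,T$, whose loads $a_{j,k|t}$ satisfy
$$R_{j,\tau}:=\sum_{t=1}^Ta_{j,\tau-t|t}\le R_j\qquad\text{for all }j,\tau.\tag{5}$$
Here $a_{j,k|t}=0$ for $k\notin\{0,\dots,N-1\}$. If all $R_j$ equal $R$, we say that the tube has size $R$.

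The sum (5) is the total load on constraint $j$ at the absolute time $\tau$. For example, consider a tightening $g_j+b_{j,k}\le0$ with $0=b_{j,0}\le\dots\le b_{j,N}$. If every admissible plan has a repair with load $(b_{j,k+1}-b_{j,k})/\varepsilon_j$, then there is a tube of size $(b_{j,N}/\varepsilon_j)_j$.

Definition 2 is more general than this example. The repairs may be nonlinear, may differ between trajectories, and may even be chosen with knowledge of the whole run.

## III. Robust MPC framework

The scheme is stated in Section III-A and analyzed in Section III-B. Section III-C discusses its scope, and Section III-D summarizes the implementation.

### A. Proposed nonlinear robust MPC scheme

Choose factors $K_j$ with
$$\sum_{j=1}^p2^{-K_j}\le\frac1{16N}.\tag{6}$$
The uniform choice is $K_j=K:=\log_2(pN)+4$. Set $\omega=1+1/N$ and
$$\varphi_j(h)=\begin{cases}2^{K_j(h-1)},&h\le1,\\ 1+K_j(h-1)\ln2,&h\ge1.\end{cases}\tag{7}$$
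At time $t$, the controller solves
$$\min_{\pi,\,h}\quad\frac{J_t(\pi)}{32N\bar J}+\sum_{k=0}^{N-1}\sum_{j=1}^p\omega^k\varphi_j(h_{j,k})\tag{8a}$$
over plans $\pi$ at time $t$ and slacks $h$, subject to
$$h_{j,k}\ge y_{j,k}(\pi),\tag{8b}$$
$$h_{j,k}\ge h^*_{j,k+1|t-1}.\tag{8c}$$
The minimizer is denoted by $(\pi_t,h^*_{\cdot|t})$, with the conventions $h^*_{j,N|t}=0$ and $h^*_{j,k|-1}=0$. The first input of $\pi_t$ is applied. We assume that a global minimizer is obtained whenever (8) is feasible, see also Remark 1.

The constraint (8c) is the memory of the controller. Margin that has been used at some absolute time stays recorded as used. The controller therefore gains nothing by moving a large constraint value from one constraint to another.

### B. Theoretical analysis

The penalty doubles over each interval of length $1/K_j$ below $h=1$, and grows more slowly above $h=1$. The following lemma quantifies this.

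**Lemma 1.** The function $\varphi_j$ is convex and increasing, with slope at most $K_j\ln2$. The function
$$D_j(h):=2\varphi_j(h)-\varphi_j(h+1/K_j)$$
satisfies $D_j(h)\ge0$ for all $h$, and $D_j(h)\ge1-\ln2$ for $h\ge1$.

*Proof.* The second branch of (7) is the tangent of the first at $h=1$. This gives the first statement and $\varphi_j(h)\le2^{K_j(h-1)}$ for all $h$. Hence $\varphi_j(h+1/K_j)\le2\varphi_j(h)$ for $h\le1$. For $h\ge1$, we have $D_j(h)=\varphi_j(h)-\ln2\ge1-\ln2$. ∎

**Theorem 1.** Let Assumption 1 and (6) hold, and suppose that the plant has a tube of size $(1/K_1,\dots,1/K_p)$. Then (8) is feasible for all $t\ge0$, every plan $\pi_t$ is admissible, and the closed loop satisfies (2). Moreover, for every $t\ge1$ and every repair $\hat\pi$ of $\pi_{t-1}$ with load $a$,
$$J_t(\pi_t)\le J_t(\hat\pi)+61N\bar J\sum_{j,k}K_ja_{j,k}.\tag{9}$$

*Proof.* We compare the solution at each time with the unknown repair and add the resulting inequalities. The argument is by induction on $T\ge0$. Suppose that (8) is feasible and $\pi_t$ is admissible for all $t<T$.

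**Part I. Candidate solution.** The plans $\pi_0,\dots,\pi_{T-1}$ form an admissible run. Take repairs $\hat\pi_1,\dots,\hat\pi_T$ from Definition 2. Let $\hat\pi_0$ be the plan from Assumption 1, with load $a_{j,k|0}=0$.

All slacks are nonnegative by (8c). Hence (8b) gives $[y_{j,k+1}(\pi_{t-1})]_+\le h^*_{j,k+1|t-1}$ for $1\le t\le T$. By (4), the plan $\hat\pi_t$ with the slacks
$$\hat h_{j,k}=h^*_{j,k+1|t-1}+a_{j,k|t}\tag{10}$$
is feasible in (8) for $t=0,\dots,T$. In particular, (8) is feasible at time $T$. Since (6) implies $K_j\ge4$, we have $y_{j,k}(\hat\pi_t)\le1+1/K_j\le2$, and thus $J_t(\hat\pi_t)\le\bar J$.

**Part II. Slack dynamics.** Index the slacks by the absolute time $\tau\in\{0,\dots,T+N-1\}$. Set $H_{j,\tau}(-1)=0$ and, for $0\le t\le T$,
$$H_{j,\tau}(t)=\begin{cases}0,&t\le\tau-N,\\ h^*_{j,\tau-t|t},&\tau-N<t\le\tau,\\ h^*_{j,0|\tau},&t>\tau.\end{cases}$$
By (8c), $H_{j,\tau}(t)$ is nondecreasing in $t$. Comparing the minimizer with the candidate, and using $J_t(\pi_t)\ge0$, gives
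$$\begin{aligned}&\sum_{j,\tau}\omega^{\tau-t}\big[\varphi_j(H_{j,\tau}(t))-\varphi_j(H_{j,\tau}(t-1))\big]\\&\quad\le\frac1{32N}+\sum_{j,\tau}\omega^{\tau-t}\big[\varphi_j(H_{j,\tau}(t-1)+a_{j,\tau-t|t})-\varphi_j(H_{j,\tau}(t-1))\big].\end{aligned}\tag{11}$$
Terms with $\tau\notin\{t,\dots,t+N-1\}$ vanish on both sides.

**Part III. Summation over time.** Fix $(j,\tau)$. Write $H=H_{j,\tau}(T)$, $a_t=a_{j,\tau-t|t}$ and $A_t=a_0+\dots+a_t$, with $A_{-1}=0$. Since $H_{j,\tau}(t-1)\le H+A_{t-1}$, convexity yields
$$\varphi_j(H_{j,\tau}(t-1)+a_t)-\varphi_j(H_{j,\tau}(t-1))\le\varphi_j(H+A_t)-\varphi_j(H+A_{t-1}).$$
Summed over $t=0,\dots,T$, the right-hand side equals $\varphi_j(H+R_{j,\tau})-\varphi_j(H)$.

Now multiply (11) by $\omega^{t-T}$ and sum over $t$. We have $\sum_{t\le T}\omega^{t-T}\le N+1\le2N$. With $H_{j,\tau}:=H_{j,\tau}(T)$, this gives
$$\sum_{j,\tau}\omega^{\tau-T}\big[2\varphi_j(H_{j,\tau})-\varphi_j(H_{j,\tau}+R_{j,\tau})-\varphi_j(0)\big]\le\frac1{16}.\tag{12}$$

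**Part IV. Constraint satisfaction.** We have $R_{j,\tau}\le1/K_j$ and $\varphi_j(0)=2^{-K_j}$. Furthermore,
$$\sum_{\tau\le T+N-1}\omega^{\tau-T}\le\frac{\omega^N}{\omega-1}\le\mathrm eN.$$
Therefore (12) and (6) imply
$$\sum_{j,\tau}\omega^{\tau-T}D_j(H_{j,\tau})\le\frac{1+\mathrm e}{16}<1-\ln2.\tag{13}$$
By Lemma 1, every term on the left is nonnegative. The weights with $\tau\ge T$ are at least one, so a single $H_{j,\tau}\ge1$ with $\tau\ge T$ would contradict (13). Hence $y_{j,k}(\pi_T)\le h^*_{j,k|T}<1$ for all $j$ and $k<N$. This completes the induction, and $k=0$ gives (2).

**Part V. Cost.** Any repair, with the slacks (10), is feasible in (8). By (8c), the penalty of the minimizer is at least $\sum_{j,k}\omega^k\varphi_j(h^*_{j,k+1|t-1})$. By Lemma 1, the penalty of the candidate exceeds this value by at most $\mathrm e\ln2\sum_{j,k}K_ja_{j,k}$. Optimality and $32\,\mathrm e\ln2<61$ give (9). ∎

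### C. Discussion

**Remark 1 (Complexity).** Problem (8) has the variables of a nominal soft-constrained MPC, and the controller stores at most $pN$ numbers. The problem is convex if the dynamics are linear and the costs, constraints and sets are convex. An error of up to $1/(32N)$ in the optimal value does not affect feasibility or constraint satisfaction: it adds at most $1/16$ in (13), and $(2+\mathrm e)/16<1-\ln2$. For nonconvex problems, this error is measured against the global optimum.

**Remark 2 (Size of the factor).** The factor $K$ does not depend on the state dimension, Lipschitz constants, contraction rates or the duration of operation. For the quadrotor in [1], with $p=11$ and $N=10$, it is $10.8$. Condition (6) also allows a smaller factor for a critical constraint, in exchange for larger factors elsewhere.

**Remark 3 (Limitations).** Theorem 1 does not certify that a tube exists. If a tube is known, a scheme designed for it needs $K$ times less margin. The comparison is made for the chosen margins and is not an inclusion between regions of attraction.

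Unlike [1], the controller does not anticipate regions of large uncertainty, since it has no model of them. On the other hand, the proof uses Definition 2 only for the run generated by (8). Only the mismatch that actually occurs matters.

### D. Offline and online implementation

**Algorithm 1 (Offline computation).**
1. Choose the nominal cost, the horizon, the terminal set and the margins.
2. Determine a cost bound $\bar J$ and choose $K_j$ according to (6).

**Algorithm 2 (Online computation).**
1. Measure $x_t$ and solve (8).
2. Apply the first input and store the slacks.
3. Increase $t$ and repeat.

## IV. Special cases

This section derives tubes from incremental stabilizability (Section IV-A), from disturbance feedback (Section IV-B) and, for linear systems, from arbitrary policies (Section IV-C). The constructed repairs are used only in the proofs.

### A. Incrementally stabilizable systems

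Let the data be time-invariant, let $\mathbb U=\mathbb R^m$, and let $\mathcal Z=\{(x,u):g_j(x,u)\le0\ \forall j\}$ be compact. The following property follows from [1, Ass. 2 and Prop. 1].

**Assumption 2.** There are functions $\kappa$ and $V_\delta\ge0$ and constants $c_{\delta,l},\kappa_{\max},\delta_{\rm loc}>0$, $c_j\ge0$, $\rho\in(0,1)$ with the following property. Let $(z,v),(z^+,v^+)\in\mathcal Z$ with $z^+=f(z,v)$, let $V:=V_\delta(x,z,v)\le\delta_{\rm loc}$, and let $u=\kappa(x,z,v)$. Then
$$c_{\delta,l}\|x-z\|^2\le V,\qquad\|u-v\|^2\le\kappa_{\max}V,$$
$$V_\delta(f(x,u),z^+,v^+)\le\rho^2V,\qquad g_j(x,u)-g_j(z,v)\le c_j\sqrt V.$$

The terminal ingredients are nominal ones with a contractive terminal set.

**Assumption 3.** The cost is $J=\sum_{k<N}\ell(x_{k|t},u_{k|t})+V_f(x_{N|t})$, with locally Lipschitz $\ell,V_f\ge0$. We have $V_f(0)=0$, $0\in\operatorname{int}\mathcal X_f$, and $\ell(x,u)\ge\alpha(\|x\|)$ for some $\alpha\in\mathcal K_\infty$. There are a feedback $k_f$ and a radius $r_f>0$ such that, for all $x\in\mathcal X_f$ and $x^+=f(x,k_f(x))$,
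$$y_j(x,k_f(x))\le0,\qquad V_f(x^+)\le V_f(x)-\ell(x,k_f(x)),$$
and the closed ball of radius $r_f$ around $x^+$ lies in $\mathcal X_f$.

Along a run, let $w_t$ be the supremum of $\sqrt{V_\delta(x_{t+1},f(x_t,u_t),v)}$ over all $v$ with $(f(x_t,u_t),v)\in\mathcal Z$. Define
$$s_0=0,\qquad s_{t+1}=\rho s_t+w_t.$$
This is the scalar tube of [1], driven by the realized mismatch.

**Proposition 1.** Let Assumptions 1–3 and (6) hold. Suppose that, along every admissible run,
$$w_t\le\min\big\{\sqrt{\delta_{\rm loc}},\ \rho^{-N}r_f\sqrt{c_{\delta,l}}\big\},\qquad K_jc_js_t\le\varepsilon_j.\tag{14}$$
Then the conclusions of Theorem 1 hold. Moreover, there are $\beta_x\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
$$\|x_t\|\le\beta_x(\|x_0\|,t)+\gamma\big(\sup\nolimits_iw_i\big).$$

*Proof.* **Part I. Tube.** We use the candidate of [1]. Extend $\pi_{t-1}$ by $k_f$, and denote the resulting pairs by $(z_k,v_k)\in\mathcal Z$. Starting at $\hat x_0=x_t$, apply $\hat u_k=\kappa(\hat x_k,z_{k+1},v_{k+1})$. Assumption 2 gives
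$$V_\delta(\hat x_k,z_{k+1},v_{k+1})\le\rho^{2k}w_{t-1}^2,\qquad0\le k\le N.$$
By (14), $\|\hat x_N-z_{N+1}\|\le r_f$, so $\hat x_N\in\mathcal X_f$. Since $y_j(z_N,v_N)\le0$, we obtain a repair with load $a_{j,k|t}=c_j\rho^kw_{t-1}/\varepsilon_j$. Consequently,
$$R_{j,\tau}\le\frac{c_j}{\varepsilon_j}\,\rho^{[\tau-T]_+}s_{\min\{\tau,T\}}\le\frac{\rho^{[\tau-T]_+}}{K_j},\tag{15}$$
and Theorem 1 applies.

**Part II. Stability.** Let $V_t=J(\pi_t)$. The repair differs from the shifted and extended plan by at most a constant times $w_{t-1}$, and both stay in a fixed bounded set. Lipschitz continuity, the terminal cost decrease and (9) therefore give a constant $C$ with
$$V_t\le V_{t-1}-\alpha(\|x_{t-1}\|)+Cw_{t-1}.$$
Clearly $\alpha(\|x_t\|)\le V_t\le\bar J$. If $x_t\in\mathcal X_f$, the plan generated by $k_f$ is feasible with equality in (8c), so $V_t\le V_f(x_t)$. Since $0\in\operatorname{int}\mathcal X_f$, it follows that $V_t\le C'\|x_t\|$ for a constant $C'$. The standard argument in [20], which uses only these inequalities along the trajectory, gives the claim. ∎

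**Remark 4 (Independence of the horizon).** In Proposition 1, feasibility and constraint satisfaction persist if $N$ is replaced by any $N_0\ge2/(1-\rho)$ in (6), in $\omega$ and in the weight $1/(32N\bar J)$. Thus a crude bound on $\rho$ makes the factor independent of the horizon.

To see this, put $\theta=K_jR_{j,\tau}\in[0,1]$. By convexity, the bracket in (12) is at least
$$(1-\theta)\varphi_j(H_{j,\tau})+\theta D_j(H_{j,\tau})-2^{-K_j}.$$
This is always at least $-\theta2^{-K_j}$, and it is at least $1-\ln2-1/16$ if $H_{j,\tau}\ge1$. By (15), $\sum_\tau\omega^{\tau-T}\theta\le2N_0$. A slack $H_{j,\tau}\ge1$ with $\tau\ge T$ would therefore give $1-\ln2-1/16-1/8\le1/16$, which is false.

**Remark 5 (Source of the logarithm).** Suppose one only competes with loads $a_{j,k}\le(1-\rho)\rho^k$ for an unknown $\rho$. Then there is no loss. It suffices to minimize $r\in[0,1]$ subject to $y_{j,k}\le r^k$, since $r\le\rho$ is preserved by (4). The logarithm is the price of competing with tubes that are not nested.

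Such tubes can be much smaller than scalar ones. Consider $x_1^+=d_1$ and $x_2^+=(1-1/N)x_2+d_2/N$, with $|d_i|\le w$ and bounds on both states. A back-off of $w$ suffices. Every scalar tube has $\rho\ge1-1/N$, and hence a back-off of order at least $Nw$ for $x_1$.

### B. Disturbance feedback

Consider a finite task with $\mathbb U=\mathbb R^m$ and $d_t\in\mathcal W_t$. Write $\xi=(x,u)$. Let $\xi^r_0,\dots,\xi^r_{N-1}$ be a nominal trajectory from $x_0$ that satisfies polytopic constraints strictly. Taking its slacks as the margins gives
$$y_t(\xi)=C_t(\xi-\xi_t^r)\in\mathbb R^p,\qquad t<N.\tag{16}$$
Suppose that matrices $A_t,B_t$ and nonnegative matrices $\Delta_t$ satisfy
$$\big|f_t(\xi')-f_t(\xi)-[A_t\ B_t](\xi'-\xi)\big|\le\Delta_t|C_t(\xi'-\xi)|\tag{17}$$
whenever $y_t(\xi),y_t(\xi')\le2\cdot\mathbf 1$.

A disturbance feedback $\delta u_\tau=\sum_{s<\tau}F_{\tau,s}d_s$, applied to $\delta x_{\tau+1}=A_\tau\delta x_\tau+B_\tau\delta u_\tau+d_\tau$ with $\delta x_0=0$, defines matrices $G_{\tau,s}$ through
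$$C_\tau\delta\xi_\tau=\sum_{s<\tau}G_{\tau,s}d_s.$$

**Proposition 2.** Let (16) and (17) hold. Suppose that some disturbance feedback satisfies
$$\sum_{s<\tau}\Big(K\sup_{d\in\mathcal W_s}|G_{\tau,s}d|+|G_{\tau,s}|\Delta_s\mathbf 1\Big)\le\mathbf 1,\qquad\tau<N.\tag{18}$$
Then the plant has a tube of size $1/K$.

*Proof.* Fix an admissible run. To repair $\pi_{t-1}$, add $\sum_{s=t-1}^{\tau-1}F_{\tau,s}\tilde d^{\,t}_s$ to its input at each time $\tau$ with $t\le\tau<N$. Here $\tilde d^{\,t}_{t-1}=d_{t-1}$. For $s\ge t$, $\tilde d^{\,t}_s$ is the residual on the left of (17), without absolute values, between the repair and $\pi_{t-1}$ at time $s$. This is a forward recursion. Times $\tau\ge N$ carry no constraints.

The repair changes the constraint values at time $\tau$ by
$$\eta^t_\tau=\sum_{s=t-1}^{\tau-1}G_{\tau,s}\tilde d^{\,t}_s.$$
Set $\bar\eta_\tau=\sum_t|\eta^t_\tau|$, where $t$ ranges over $1,\dots,\min\{\tau,T\}$. Suppose that $\bar\eta_s\le\mathbf 1/K$ for all $s<\tau$. Then (17) applies at these times and gives $|\tilde d^{\,t}_s|\le\Delta_s|\eta^t_s|$ for $t\le s<\tau$. Hence
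$$\bar\eta_\tau\le\sum_{s<\tau}\Big(\sup_{d\in\mathcal W_s}|G_{\tau,s}d|+|G_{\tau,s}|\Delta_s\bar\eta_s\Big)\le\frac{\mathbf 1}K.$$
Induction on $\tau$ proves (5) for the loads $|\eta^t_\tau|$. ∎

For linear systems and symmetric sets $\mathcal W_s$, condition (18) with $\Delta_s=0$ is the robust constraint of disturbance-feedback MPC [8], for the nominal trajectory $\xi^r$ and the sets $K\mathcal W_s$. For nonlinear systems, it treats the linearization error as an additional disturbance, as in [9], [10]. This error is not multiplied by $K$.

**Remark 6.** The guarantee of Theorem 1 can exceed that of every linear disturbance feedback, even one designed with knowledge of $\mathcal W_t$. This follows from a classical bound on projections [21].

Let $S$ be a Sylvester–Hadamard matrix of order $P\ge2$, and let $\Pi_\pm=(I\pm S/\sqrt P)/2$. Take $N=2$, $x_1=d_0$, the constraints $|x_1+\Pi_-u_1|\le\mathbf 1$, and $\mathcal W_0=\{\pm w\Pi_+S\mathbf 1_i:1\le i\le P\}$. Adding $\pm wS\mathbf 1_i$ to $u_1$ is a repair with load $w$. Thus (8) tolerates $w=1/(\log_2P+6)$.

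For any linear feedback $u_1=Fd_0$, the matrix $(\Pi_++\Pi_-F\Pi_+)S$ has trace $P^{3/2}/2$. One of its diagonal entries is therefore at least $\sqrt P/2$, which forces $w\le2/\sqrt P$.

### C. Linear systems

Keep the setting of Section IV-B, with $f_t(x,u)=A_tx+B_tu$ and nonempty sets $\mathcal W_t$. A *response* to $d_s$ is a sequence $\delta\xi^s$ that vanishes up to time $s$, has $\delta x^s_{s+1}=d_s$, and follows the nominal dynamics afterwards. Consider the condition that every disturbance sequence has responses with
$$\sum_s|C_\tau\delta\xi^s_\tau|\le R\,\mathbf 1,\qquad\tau<N.\tag{19}$$
Adding a response to the previous plan is a repair, so (19) gives a tube of size $R$. The next result compares (19) with arbitrary policies, including min-max feedback MPC.

**Proposition 3.** Let $\mathcal W_t=-\mathcal W_t$. Suppose that some deterministic causal controller ensures the two-sided bound $|y_{j,t}|\le r$ for all $j$, all $t<N$ and all disturbances. Then (19) holds with $R=\sqrt N\,r$.

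*Proof.* Fix a disturbance sequence, and let $\sigma_s\in\{-1,1\}$ be independent uniform signs. Let $\xi^\sigma$ be the trajectory of that controller under the disturbances $\sigma_sd_s$. Put $\delta\xi^s=\mathbb E[\sigma_s\xi^\sigma]$.

By causality, $\delta\xi^s$ vanishes up to time $s$. Multiplying the dynamics by $\sigma_s$ and taking expectations shows that it is a response to $d_s$. The signs are orthonormal, and $C_\tau\delta\xi^s_\tau=\mathbb E[\sigma_sy_\tau(\xi^\sigma_\tau)]$. Bessel's inequality gives $\sum_s(C_\tau\delta\xi^s_\tau)_j^2\le r^2$. The Cauchy–Schwarz inequality then yields (19). ∎

In this linear setting, the optimality conditions can replace the memory (8c).

**Theorem 2.** Consider a linear finite task with $\mathbb U=\mathbb R^m$, the constraints (16) and $N\ge2$. Set $\beta=\ln(4pN)$ and $\nu=\lceil\log_2N\rceil$. Suppose that (19) holds with $R\le1/(9\nu^2\beta)$. At each time, apply the first input of a plan that minimizes
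$$\sum_{j,k}\exp\big(\beta y_{j,k}(\pi)\big),$$
where the minimum is assumed to be attained. Then the closed loop satisfies (2).

*Proof.* **Part I. Optimality conditions.** Let $Y_t\in\mathbb R^{pN}$ collect the constraint values at the times $0,\dots,N-1$. These are the realized values before $t$ and the planned values from $t$ on. Let $E_t$ be the subspace of changes of this vector caused by changing the inputs from time $t$ on. Then $E_t\subseteq E_{t-1}$. Let $m_t=(C_\tau\delta\xi^{t-1}_\tau)_\tau$, so that $\sum_t|m_t|\le R\mathbf 1$.

The vector $Y_t$ minimizes $\Psi(Y)=\sum_i\exp(\beta Y_i)$ over $Y_{t-1}+m_t+E_t$, and $Y_0$ minimizes it over $E_0$. With $\lambda_t=\exp(\beta Y_t)$ and $\Psi_t=\Psi(Y_t)$, we obtain
$$\lambda_t\perp E_t,\qquad\Psi_0\le pN.$$
For $N\le t\le2^\nu$, set $Y_t=Y_{N-1}$, $m_t=0$ and $E_t=\{0\}$. Let $\bar\lambda=\max_t\lambda_t$ componentwise, and let $\Lambda=\mathbf 1^\top\bar\lambda$. Comparing $Y_t$ with $Y_{t-1}+m_t$ gives
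$$\Psi_{2^\nu}-\Psi_0\le\sum_t\bar\lambda^\top\big(\exp(\beta|m_t|)-\mathbf 1\big)\le(\mathrm e^{\beta R}-1)\Lambda.\tag{20}$$

**Part II. Increments.** For real $a,b$, the inequality $\ln z\le z-1$ with $z=\mathrm e^{(b-a)/2}$ gives
$$(\mathrm e^{b/2}-\mathrm e^{a/2})^2\le\mathrm e^b-\mathrm e^a-\mathrm e^a(b-a).$$
For $s<t$, the vector $Y_t-Y_s-\sum_{r=s+1}^tm_r$ lies in $E_s$ and is therefore orthogonal to $\lambda_s$. Hence
$$\big\|\sqrt{\lambda_t}-\sqrt{\lambda_s}\big\|^2\le\Psi_t-\Psi_s+\beta\bar\lambda^\top\sum_{r=s+1}^t|m_r|.$$
Sum this over the intervals $[s,t]$ of any partition of $[0,2^\nu]$ with integer endpoints. By (20) and $\beta R\le1/9$,
$$\sum_{[s,t]}\big\|\sqrt{\lambda_t}-\sqrt{\lambda_s}\big\|^2\le(\mathrm e^{\beta R}-1+\beta R)\Lambda\le\tfrac94\beta R\Lambda\le\frac{\Lambda}{4\nu^2}.\tag{21}$$

**Part III. Maximal inequality.** We use the dyadic argument of Rademacher and Menshov [22]. Each interval $[0,t]$ with $t<N$ is a union of dyadic intervals, with at most one of each length $2^l$, $0\le l<\nu$. For every component $i$, this gives
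$$\sqrt{\bar\lambda_i}\le\sqrt{\lambda_{0,i}}+\sum_{l=0}^{\nu-1}\Big(\sum_{[s,t]}\big(\sqrt{\lambda_{t,i}}-\sqrt{\lambda_{s,i}}\big)^2\Big)^{1/2},$$
where the inner sum is over the dyadic intervals of length $2^l$. Taking Euclidean norms and using (21), we obtain $\sqrt\Lambda\le\sqrt{pN}+\sqrt\Lambda/2$. Thus $\Lambda\le4pN=\mathrm e^\beta$, and $Y_t\le\mathbf 1$ for all $t$. ∎

## V. Case study: limits for controllers that do not know the uncertainty

The following two examples show that neither condition (6) nor the memory can be dispensed with. The controller may know the model, the constraints and the initial state, and its computing power is unlimited. It does not know the sets $\mathcal W_t$. We specify $y_{j,t}$ directly and take $J_t=0$.

### Necessity of Kraft's inequality

**Theorem 3.** Let $K_j>0$ satisfy $\sum_j2^{-K_j}\ge4/N$ and $N\ge2\max_jK_j+4$. There is a finite task with polynomial dynamics and $\mathbb U=\{-1,1\}$ that satisfies Assumption 1 and has the following property. For every deterministic causal controller, there are sets $\mathcal W_t$ such that:

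- the plant with $d_t\in\mathcal W_t$ has a tube of size $(1/K_j)_j$;
- the controller violates a constraint for some disturbance sequence.

The same holds for a linear system with unrestricted inputs and a tube of size $(2/K_j)_j$.

*Proof.* **Part I. System model.** Set $L_j=\lfloor K_j\rfloor+1$ and $L=\max_jL_j\le N/2-1$. Give each pair $(j,\tau)$ with $L<\tau<N$ the weight $2^{-L_j}$. There are at least $N/2$ such times, so the total weight is at least one.

Add the weights in decreasing order. Each partial sum is a multiple of the next weight, so some partial sum equals one. By Kraft's theorem [23], the selected pairs are the leaves of a binary tree in which every inner node has two children and $(j,\tau)$ has depth $L_j$.

Identify a node $v$ with its set of leaves. For an inner node with children $v',v''$, let $\chi_v=\mathbf 1_{v'}-\mathbf 1_{v''}$. The state $(z,\theta)$ has two components per leaf and starts at zero. The dynamics are, componentwise,
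$$z_{t+1}=z_t+\tfrac12(\theta_t^2+u_t\theta_t),\qquad\theta_{t+1}=d_t.$$
If $\theta_t=\chi_v$, the input selects one child of $v$, and $z$ increases by one on all its leaves. Let $y_{j,\tau}$ be the $(j,\tau)$-component of $z$ divided by $K_j$ if $(j,\tau)$ is a leaf, and zero otherwise. Assumption 1 holds.

**Part II. Constraint violation.** Let $v_0$ be the root. While $v_l$ is an inner node, apply $d_l=\chi_{v_l}$, and let $v_{l+1}$ be the child selected by $u_{l+1}$. The controller is deterministic, so this path is fixed in advance. Set $\mathcal W_l=\{0,\chi_{v_l}\}$ along the path and $\mathcal W_t=\{0\}$ afterwards.

The path ends at a leaf $(j,\tau)$. Its component of $z$ equals $L_j$ from time $L_j+1\le\tau$ on. Hence $y_{j,\tau}=L_j/K_j>1$.

**Part III. Tube.** Every plan at time $l$ predicts a constant $z$ from time $l+1$ on. After $d_l=\chi_{v_l}$, repair it by selecting the sibling of $v_{l+1}$. These siblings are pairwise disjoint. Each pair $(j,\tau)$ therefore receives the load $1/K_j$ at most once.

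**Part IV. Linear system.** Use the same constraints, with
$$z_{t+1}=z_t+\sum_vu_{t,v}\chi_v+d_t,$$
where the sum is over the inner nodes of depth $t-1$. Take $\mathcal W_l=\{0,\mathbf 1_{v_l}\}$ along the path. Let $v_{l+1}$ be a child on which $u_{l+1,v_l}\chi_{v_l}\ge0$. The component of the final leaf is again at least $L_j$.

A repair changes $u_{l+1,v_l}$ by $\pm1$, so that the disturbance and the input together add two on the sibling of $v_{l+1}$ and zero elsewhere. This gives a tube of size $(2/K_j)_j$. ∎

For equal factors, $pN>4$ and $N\ge2\log_2(pN)$, Theorems 1 and 3 place the best possible factor between $\log_2(pN)-2$ and $\log_2(pN)+4$.

### Necessity of memory

A controller is *memoryless* if $u_t=\kappa_t(x_t)$. This includes every MPC whose problem depends only on the time and the current state, whatever its penalty or tightening.

**Theorem 4.** Let $L\ge2$ be an integer, $p=2L^2$, $N=2L+3$ and $R>1/L$. There is a nonlinear finite task with a finite input set that satisfies Assumption 1 and has the following property. For every memoryless controller, there are sets $\mathcal W_t$ such that the plant has a tube of size $R$ and the controller violates a constraint.

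*Proof.* **Part I. System model.** The state is $(q,\theta,z)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$, starting at $(\mathbf 1_1,0,0)$. The input set is $\{1,\dots,p\}$, and
$$q^+=\mathbf 1_u+d^q,\qquad\theta^+=d^\theta,\qquad z^+=z+\theta_u.$$
For $t<N$, set $y_j=z+2[1-q_j]_+$ if $u=j$, and $y_j=0$ otherwise. The plan $u\equiv1$ verifies Assumption 1. As long as $z\ge0$, an input $j$ with $q_j=0$ violates a constraint.

Given distinct indices $i_0,\dots,i_L$, let $\mathcal W_t$ consist of zero and the following disturbance $(d^q,d^\theta)$, where $l=1,\dots,L$:
$$d_0=(\mathbf 1_{i_0}-\mathbf 1_1,\,0),\qquad d_{2l-1}=(\mathbf 1_{i_l},\,0),\qquad d_{2l}=(0,\,R\mathbf 1_{i_l}).$$
Set $\mathcal W_t=\{0\}$ for $t>2L$.

**Part II. Tube.** Every admissible plan uses a constant input before time $N$. The disturbance $d_0$ is repaired without load by the plan $u\equiv i_0$. All later disturbances are repaired by keeping the planned input.

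The disturbance $d_{2l-1}$ then raises no constraint value. The disturbance $d_{2l}$ raises only the values of constraint $i_l$, by at most $R$. Since the indices are distinct, the tube has size $R$.

**Part III. Choice of the indices.** For $i\ne i'$, say that $i'$ *beats* $i$ in round $l$ if
$$\kappa_{2l}\big(\mathbf 1_i+\mathbf 1_{i'},\,0,\,(l-1)R\big)\ne i.$$
In each pair, at least one index beats the other.

In any index set $S$, at most $2L-1$ elements are beaten by fewer than $L$ elements of $S$. Indeed, if there are $b$ such elements, counting the pairs among them gives $b(b-1)/2\le b(L-1)$.

Set $S_L=\{1,\dots,p\}$. Let $S_{l-1}$ contain those elements of $S_l$ that are beaten in round $l$ by at least $L$ elements of $S_l$. Then $|S_0|\ge p-L(2L-1)>0$. Choose $i_0\in S_0$. Successively choose $i_l\in S_l$ that beats $i_{l-1}$ in round $l$ and differs from $i_0,\dots,i_{l-2}$. This is possible because at most $L-1$ candidates are excluded.

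**Part IV. Constraint violation.** Apply all the disturbances of Part I, and suppose that no constraint is violated. Then $u_0=1$ and $u_1=i_0$. By induction, the state at time $2l$ is $(\mathbf 1_{i_{l-1}}+\mathbf 1_{i_l},0,(l-1)R)$. The controller selects $i_l$, must repeat this input at time $2l+1$, and reaches $z_{2l+2}=lR$. At time $2L+2<N$, we have $z=LR>1$, so every input violates a constraint. ∎

For these tasks, $K=O(\log L)$. With $R=2/L$ and $L$ large, the scheme (8) is safe for all the plants constructed above, while every memoryless controller fails for one of them.

## VI. Conclusion

A nominal MPC with nondecreasing slacks inherits the robustness of any tube in the sense of Definition 2, without knowing the tube or the uncertainty. It requires an initial plan with margins and globally optimal solutions. The margins must exceed the tube by the factor $\log_2(pN)+4$, which is optimal up to an additive constant for $N\ge2\log_2(pN)$. Memory is necessary for a logarithmic factor on nonlinear systems, whereas linear finite tasks admit a polylogarithmic factor without it.

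Two questions remain open: whether the factor $\log^2N$ in Theorem 2 is necessary, and whether the factor $\sqrt N$ in the comparison with arbitrary policies can be reduced. A numerical evaluation is left for future work.

## References

[1] J. Köhler, R. Soloperto, M. A. Müller, F. Allgöwer, "A computationally efficient robust model predictive control framework for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, 2021. Extended version: arXiv:1910.12081.

[2] G. Grimm, M. J. Messina, S. E. Tuna, A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, 2004.

[3] L. Chisci, J. A. Rossiter, G. Zappa, "Systems with persistent disturbances: predictive control with restricted constraints," *Automatica*, 2001.

[4] A. Parsi, P. Anagnostaras, A. Iannelli, R. S. Smith, "Computationally efficient robust MPC using optimized constraint tightening," *Proc. IEEE CDC*, 2022.

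[5] D. Limón Marruedo, T. Álamo, E. F. Camacho, "Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties," *Proc. IEEE CDC*, 2002.

[6] A. Sasfi, M. N. Zeilinger, J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, 2023.

[7] M. E. Villanueva, R. Quirynen, M. Diehl, B. Chachuat, B. Houska, "Robust MPC via min–max differential inequalities," *Automatica*, 2017.

[8] P. J. Goulart, E. C. Kerrigan, J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, 2006.

[9] A. P. Leeman, J. Köhler, A. Zanelli, S. Bennani, M. N. Zeilinger, "Robust nonlinear optimal control via system level synthesis," *IEEE Trans. Autom. Control*, 2025.

[10] A. P. Leeman, J. Köhler, M. N. Zeilinger, "Guaranteed robust nonlinear MPC via disturbance feedback," arXiv:2509.18760, 2025.

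[11] D. M. Raimondo, D. Limon, M. Lazar, L. Magni, E. F. Camacho, "Min-max model predictive control of nonlinear systems: a unifying overview on stability," *European J. Control*, 2009.

[12] D. A. Allan, C. N. Bates, M. J. Risbeck, J. B. Rawlings, "On the inherent robustness of optimal and suboptimal nonlinear MPC," *Systems & Control Letters*, 2017.

[13] M. N. Zeilinger, M. Morari, C. N. Jones, "Soft constrained model predictive control with robust stability guarantees," *IEEE Trans. Autom. Control*, 2014.

[14] K. P. Wabersich, M. N. Zeilinger, "Predictive control barrier functions: enhanced safety mechanisms for learning-based control," *IEEE Trans. Autom. Control*, 2023.

[15] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843, 2026.

[16] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, 1997.

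[17] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, J. S. Vitter, "Load balancing in the $L_p$ norm," *Proc. IEEE FOCS*, 1995.

[18] T. Kesselheim, M. Molinaro, S. Singla, "Supermodular approximation of norms and applications," arXiv:2406.15180, 2024.

[19] Y. Azar, J. Naor, R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, 1995.

[20] Z.-P. Jiang, Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, 2001.

[21] A. Sobczyk, "Projections in Minkowski and Banach spaces," *Duke Math. J.*, 1941.

[22] B. S. Kashin, A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.

[23] T. M. Cover, J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
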